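\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\usepackage{cite}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\bw{\bm{w}}
\def\bx{\bm{x}}
\def\bg{\bm{g}}
\def\bh{\bm{h}}
\def\be{\bm{e}}
\def\beps{\bm{\epsilon}}
\def\bxi{\bm{\xi}}
\def\err{\mathcal{E}}
\def\E{\mathbb{E}}

\title{\LARGE \bf
A Short Proof of Linear Speedup for the\\
Streaming Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The streaming incremental aggregated gradient (sIAG) method averages the most recent stochastic gradients of $n$ heterogeneous workers, each at most $T$ iterations old. For strongly convex problems, Wang, Jin, Wai and Gu bounded its mean squared error after $t$ iterations by $\mathcal{O}((1+T)/(nt))$, using a recursive system with delay and noise. This paper proves their theorem by one short induction that needs no such system. The induction hypothesis bounds all recent gradients by a single number, and the argument then proceeds as for SGD with bounded gradients. We recover the original statement, including its constants, for a larger set of step sizes. For $T\geq1$, the leading constant improves by the square of the condition number. An example shows that the resulting constant is of the right order.
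\end{abstract}

\section{INTRODUCTION}
In many distributed learning systems, workers observe different data streams and report to a server at irregular times. Their common goal is to solve
\begin{equation}\label{eq:opt}
\min_{\bw\in\mathbb{R}^d}~F(\bw)\coloneqq\frac1n\sum_{i=1}^nF_i(\bw),
\end{equation}
where $F_i(\bw)\coloneqq\E_{\bxi_i\sim\mathcal{D}_i}[f_i(\bw;\bxi_i)]$ and only worker $i$ can sample from $\mathcal{D}_i$. We take $F$ to be strongly convex. The local functions $F_i$ need not be convex or resemble one another.

The sIAG method copes with idle workers by reusing their last reports. Wang, Jin, Wai and Gu \cite[Theorem~1]{wang2023} showed that its mean squared error is $\mathcal{O}((1+T)\sigma^2/(nt))$, where $T$ bounds the age of a report and $\sigma^2$ measures the sampling noise. Reuse complicates the analysis, because the current iterate is correlated with the noise in the stored gradients. The proof in \cite{wang2023} combines three lemmas into a recursion that involves a running maximum of past errors. It then solves the recursion by following a $1/t$ term and a $1/t^2$ term separately. This leads us to ask:

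\emph{Can the same guarantee be obtained from the elementary induction used for stochastic gradient descent (SGD) with bounded gradients?}

\vspace{.1cm}
\noindent\textbf{Our Contributions.}
We show that it can, with no additional assumption.
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem~1]{wang2023}. One three-term identity handles both staleness and correlation. The proof has no delayed recursion, no Young inequality to tune, and no separate treatment of the two rates.
\item The same proof gives a stronger result. For $T\geq1$, it removes a factor of the squared condition number from both the leading term and the required step size offset.
\end{itemize}
The results are stated in Sec.~\ref{sec:ana}, and the appendix contains the entire proof.

\vspace{.1cm}
\noindent\textbf{Related Works.}
The IAG method originates in \cite{blatt2007}. For exact component gradients, linear rates follow from delayed sequence inequalities \cite{gurbuz2017,feyz2021} or from the recent short Lyapunov argument of \cite{zhu2026}. For stochastic gradients, \cite{gu2021} proved a rate of the above type, with a matching lower bound, for a weighted average of iterates when every $F_i$ is strongly convex. Related methods for nonconvex problems appear in \cite{wang2024,maranjyan2025}.

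The work nearest to ours is \cite{wang2023} itself. From it we keep the form of the bound, the use of induction, the orthogonality of the workers' noises, and the comparison with the oldest iterate in the buffer. Bounding staleness by a sum of recent steps is standard \cite{gurbuz2017}, as is the induction for SGD \cite{nemirovski2009}. The idea of letting an induction hypothesis replace a boundedness assumption is taken from Mitra \cite{mitra2024} and Adibi et al.\ \cite{adibi2024}. They prove a constant bound on the iterates and then deduce a rate. Here the hypothesis is the decaying bound itself, so one pass suffices and the factor $1/n$ is retained.

\section{STREAMING IAG METHOD}
We work in the model of \cite{wang2023}. Fix a starting point $\bw^0$ and a schedule of active sets $\mathcal{A}_t\subseteq[n]$, $t\geq0$. The samples $\bxi_i^t\sim\mathcal{D}_i$ are independent over all pairs $(i,t)$, and the sampled gradients are unbiased: $\E[\nabla f_i(\bw;\bxi_i^t)]=\nabla F_i(\bw)$ for each $\bw$.

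At iteration $t$, each worker $i\in\mathcal{A}_t$ overwrites its entry in the server's buffer with $\nabla f_i(\bw^t;\bxi_i^t)$. Entry $i$ therefore dates from iteration
\begin{equation}\label{eq:tau}
\tau_i(t)\coloneqq\max\{\tau\leq t: i\in\mathcal{A}_\tau\}.
\end{equation}
The server then takes a step using the average of the buffer:
\begin{equation}\label{eq:siag}
\begin{split}
\bw^{t+1}&=\bw^t-(\eta_t/n)\,\bg^t,\\
\bg^t&\coloneqq\sum_{i=1}^n\nabla f_i(\bw^{\tau_i(t)};\bxi_i^{\tau_i(t)}).
\end{split}
\end{equation}
Here, as in \cite{wang2023}, the definition \eqref{eq:tau} presupposes $\mathcal{A}_0=[n]$.\footnote{The theorem of \cite{wang2023} needs this convention. Suppose that missing reports were counted as zero, and take $\sigma=0$, $\bw^0$ optimal, $\mathcal{A}_0=\{1\}$ and $\nabla F_1(\bw^0)\neq\bm0$. The bound would be zero although $\bw^1$ is not optimal.}

\section{CONVERGENCE ANALYSIS}\label{sec:ana}
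Let $\bw^\star$ be the minimizer of $F$. Our assumptions are those of \cite{wang2023}.

\begin{assumption}\label{as:function}
The function $F$ is $\mu$-strongly convex for some $\mu>0$, and each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:sigma}
For some $\sigma\geq0$ and all $i$ and $\bw$,
\[
\E\|\nabla f_i(\bw;\bxi_i)-\nabla F_i(\bw)\|^2\leq\sigma^2(1+\|\bw-\bw^\star\|^2).
\]
\end{assumption}
\begin{assumption}\label{as:delay}
For some $T\geq0$ and all $i$ and $t$, we have $t-\tau_i(t)\leq T$.
\end{assumption}
\noindent The Lipschitz condition holds in particular when the sampled gradients are $L$-Lipschitz, and it implies $L\geq\mu$.

We measure random vectors in the root-mean-square norm $|\bm X|\coloneqq(\E\|\bm X\|^2)^{1/2}$. It satisfies the triangle inequality and the Cauchy--Schwarz inequality $\E\langle\bm X,\bm Y\rangle\geq-|\bm X|\,|\bm Y|$. Write
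\begin{gather*}
\bx^t\coloneqq\bw^t-\bw^\star,\qquad \err_t\coloneqq|\bx^t|^2,\\
v\coloneqq\sigma^2/n,\qquad \bar\tau(t)\coloneqq\min_{i}\tau_i(t).
\end{gather*}
We split the update direction into exact gradients and noise,
\[
\bh^t\coloneqq\frac1n\sum_{i=1}^n\nabla F_i(\bw^{\tau_i(t)}),\qquad
\be^t\coloneqq\frac1n\bg^t-\bh^t.
\]
Then $\bx^{t+1}=\bx^t-\eta_t(\bh^t+\be^t)$, and so
\begin{equation}\label{eq:square}
\err_{t+1}=\err_t-2\eta_t\E\langle\bx^t,\bh^t+\be^t\rangle+\eta_t^2|\bh^t+\be^t|^2.
\end{equation}
The independence of the samples enters only through the following lemma, proved in Appendix~A.

\begin{lemma}\label{lem}
Let Assumptions \ref{as:function} and \ref{as:sigma} hold. If $\err_{\tau_i(t)}\leq R$ for every $i\in[n]$, then
\begin{gather}
|\bh^t|^2\leq L^2R,\qquad |\be^t|^2\leq v(1+R),\label{eq:size}\\
\E\langle\bx^{\bar\tau(t)},\be^t\rangle=0.\label{eq:orth}
\end{gather}
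\end{lemma}

By \eqref{eq:orth}, the inner product in \eqref{eq:square} can be written as
\begin{equation}\label{eq:split}
\begin{split}
\E\langle\bx^t,\bh^t+\be^t\rangle
={}&\E\langle\bx^t,\nabla F(\bw^t)\rangle\\
&+\E\langle\bx^t,\bh^t-\nabla F(\bw^t)\rangle\\
&+\E\langle\bx^t-\bx^{\bar\tau(t)},\be^t\rangle.
\end{split}
\end{equation}
This is our first departure from \cite{wang2023}. There, the whole of $\bg^t$ is paired with the old iterate, and its exact part must afterwards be moved back to the current one. In \eqref{eq:split} only the noise is moved. Each of the last two terms is then at most a gradient size times the distance traveled in $T$ steps, so Cauchy--Schwarz suffices and the full contraction $1-2\mu\eta_t$ is kept.

The second departure is to invoke the induction hypothesis \emph{before} estimating \eqref{eq:square}. Both the variance $v$ and the recent errors can be bounded by multiples of the target bound $B_t$ defined below. Every term of \eqref{eq:square} is then controlled by $B_t$, and the induction step amounts to adding two coefficients.

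\begin{theorem}\label{thm}
Let Assumptions \ref{as:function}--\ref{as:delay} hold, and let $\eta_t=\beta/(\gamma+t)$ with $\beta>1/\mu$ and
\[
\gamma\geq\Big(L^2+\frac{\sigma^2}{n}\Big)\delta,
\quad\text{where}\quad
\delta\coloneqq\frac{6(1+4T)\beta^2}{\mu\beta-1}.
\]
Then, for every $t\geq0$,
\begin{equation}\label{eq:rate}
\err_t\leq B_t\coloneqq\frac{\delta}{\gamma+t}\frac{\sigma^2}{n}+\frac{\gamma^2\err_0}{(\gamma+t)^2}.
\end{equation}
\end{theorem}
\noindent Appendix~B gives the proof. To recover the original statement, recall from \cite{wang2023} the constants $C_L\coloneqq20L^2+2\sigma^2/n$ and $\bar\rho(T)\coloneqq1+2T+(\mu/2+5L^2/\mu)\beta T$.

\begin{corollary}\label{cor}
Let Assumptions \ref{as:function}--\ref{as:delay} hold, and let $\eta_t=\beta/(\gamma+t)$ with $\beta>2/\mu$ and
\begin{equation}\label{eq:gamma}
\gamma\geq2T+\frac{16C_L\beta^2}{\mu\beta-2}\bar\rho(T).
\end{equation}
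Put $\delta_1\coloneqq32\beta^2\bar\rho(T)/(\mu\beta-2)+1$ and $\delta_2\coloneqq\gamma^2\err_0$. Then, for every $t\geq0$,
\[
\err_t\leq\frac{\delta_1}{\gamma+t}\frac{\sigma^2}{n}+\frac{\delta_2}{(\gamma+t)^2}.
\]
\end{corollary}
\noindent This follows by comparing constants; see Appendix~C. It is \cite[Theorem~1]{wang2023} with one hypothesis deleted, namely
\[
\gamma\geq2T+\sqrt{8C_L\beta^2\bar\rho(T)/(\mu\beta-4)}.
\]
That hypothesis is meaningful only for $\beta>4/\mu$, whereas Corollary~\ref{cor} covers the whole stated range $\beta>2/\mu$.

We make two comments on \eqref{eq:rate}. {\sf (A)} The constant $\delta$ does not depend on $n$, which gives linear speedup when $T$ is bounded. {\sf (B)} It does not depend on $L$ either. For $T\geq1$ and fixed $\mu\beta>2$, we have $\bar\rho(T)=\Theta(TL^2/\mu^2)$. Thus Theorem~\ref{thm} saves a factor of order $L^2/\mu^2$ both in $\delta_1$ and in the lower limit \eqref{eq:gamma} on $\gamma$.

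\section{AN ILLUSTRATIVE EXAMPLE}
We test \eqref{eq:rate} on a problem that can be treated by hand, using the sample-counting idea of \cite[Proposition~5.1]{gu2021}. This section plays no part in the proofs.

Let $d=1$, $w^0\neq0$, $\sigma>0$, and
\[
f_i(w;\xi)=\frac\mu2(w-\xi)^2,\qquad \mathcal{D}_i=\mathcal{N}(0,\sigma^2/\mu^2).
\]
Fix an integer $T\geq0$, and let all workers report at the multiples of $T+1$ and at no other time. Assumptions \ref{as:function}--\ref{as:delay} hold, and $w^\star=0$. By \eqref{eq:siag}, $w^t$ is an affine combination of $w^0$ and the $N=n\lceil t/(T+1)\rceil$ samples used before iteration $t$. Call its coefficients $c_0,c_1,\dots,c_N$. They are deterministic and sum to one, so Cauchy--Schwarz gives
\[
\err_t=c_0^2\err_0+\frac{\sigma^2}{\mu^2}\sum_{j=1}^Nc_j^2
\geq\Big(\frac1{\err_0}+\frac{N\mu^2}{\sigma^2}\Big)^{-1}.
\]
Hence $\liminf_t t\err_t\geq(1+T)v/\mu^2$ for any deterministic step sizes. With $\beta=2/\mu$, Theorem~\ref{thm} gives $\limsup_t t\err_t\leq24(1+4T)v/\mu^2$. For this choice of $\beta$, the leading term of \eqref{eq:rate} is therefore sharp up to an absolute constant.

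\section{CONCLUSION}
The linear speedup theorem for sIAG follows from the usual SGD induction and the identity \eqref{eq:split}. The induction hypothesis supplies the gradient bound, and delay multiplies the second-order term by $1+4T$; see \eqref{eq:step}. The shorter argument also admits more step sizes and removes the condition number from the leading term.

\appendix

\subsection{Proof of Lemma \ref{lem}}
Since $\sum_i\nabla F_i(\bw^\star)=\bm0$, the triangle inequality gives $|\bh^t|\leq\frac Ln\sum_i|\bx^{\tau_i(t)}|\leq L\sqrt R$.

Next, write $\be^t=\frac1n\sum_i\beps_i$, where
\[
\beps_i\coloneqq\nabla f_i(\bw^{\tau_i(t)};\bxi_i^{\tau_i(t)})-\nabla F_i(\bw^{\tau_i(t)}).
\]
Condition on all samples with time index at most $\tau_i(t)$, except $\bxi_i^{\tau_i(t)}$. This fixes $\bw^{\tau_i(t)}$, $\bx^{\bar\tau(t)}$, and every $\beps_j$ with $j\neq i$ and $\tau_j(t)\leq\tau_i(t)$. The remaining sample still has law $\mathcal{D}_i$. Thus $\beps_i$ has conditional mean zero, and Assumption~\ref{as:sigma} gives $|\beps_i|^2\leq\sigma^2(1+R)$. It follows that $\bx^{\bar\tau(t)},\beps_1,\dots,\beps_n$ are pairwise orthogonal for $\E\langle\cdot,\cdot\rangle$. This proves \eqref{eq:orth}, and also $|\be^t|^2=n^{-2}\sum_i|\beps_i|^2\leq v(1+R)$. \hfill$\square$

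\subsection{Proof of Theorem \ref{thm}}
As $L\geq\mu$, we have $\gamma\geq\mu^2\delta\geq6(1+4T)\mu\beta$. In particular, $\gamma\geq8T$ and $2\mu\eta_t\leq1$.

Clearly $\err_0\leq B_0$. Assume that $\err_u\leq B_u$ for all $u\leq t$, and put
\[
k\coloneqq\gamma+t,\qquad G\coloneqq\sqrt{3kB_t/\delta}.
\]

\noindent\underline{i) Bounding the gradients:}
If $u\geq0$ and $t-2T\leq u\leq t$, then $\gamma+u\geq3k/4$. Since $(\gamma+u)^2B_u$ is nondecreasing in $u$, we get $\err_u\leq2B_t$ and $\eta_u\leq2\eta_t$ for these $u$. Moreover, $v\leq kB_t/\delta$ by the definition of $B_t$, and $L^2+v\leq k/\delta$ by the choice of $\gamma$. Therefore $2L^2B_t+v(1+2B_t)\leq G^2$, and \eqref{eq:size} with $R=2B_t$ yields
\begin{equation}\label{eq:G}
L|\bx^u|,~|\bh^u|,~|\be^u|\leq G\quad\text{for }\bar\tau(t)\leq u\leq t.
\end{equation}

\noindent\underline{ii) Bounding one step:}
There are at most $T$ steps between times $\bar\tau(t)$ and $t$. By \eqref{eq:G}, each has norm $\eta_u|\bh^u+\be^u|\leq4\eta_tG$. Hence, with $D\coloneqq4T\eta_tG$,
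\[
\max_i|\bx^t-\bx^{\tau_i(t)}|\leq D,\qquad|\bh^t-\nabla F(\bw^t)|\leq LD.
\]
The first term of \eqref{eq:split} is at least $\mu\err_t$ by strong convexity. Each of the other two is at least $-GD$ by Cauchy--Schwarz and \eqref{eq:G}. So \eqref{eq:square} gives
\begin{equation}\label{eq:step}
\begin{split}
\err_{t+1}&\leq(1-2\mu\eta_t)\err_t+4\eta_tGD+4\eta_t^2G^2\\
&=(1-2\mu\eta_t)\err_t+4(1+4T)\eta_t^2G^2.
\end{split}
\end{equation}

\noindent\underline{iii) Closing the induction:}
Substituting $\err_t\leq B_t$ and the values of $\eta_t$, $G$ and $\delta$, we obtain
\begin{align*}
\err_{t+1}&\leq\Big(1-\frac{2\mu\beta}{k}\Big)B_t+\frac{2(\mu\beta-1)}{k}B_t\\
&=\Big(1-\frac2k\Big)B_t\leq\frac{k^2}{(k+1)^2}B_t\leq B_{t+1}.
\end{align*}
The last inequality uses the monotonicity of $(\gamma+u)^2B_u$ once more. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
Since $1+4T\leq2\bar\rho(T)$, we have
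\[
\delta\leq\frac{12\beta^2\bar\rho(T)}{\mu\beta-2}\leq\delta_1.
\]
The first inequality and \eqref{eq:gamma} give $\gamma\geq C_L\delta\geq(L^2+v)\delta$, so Theorem~\ref{thm} applies. The claim follows from \eqref{eq:rate} and $\delta\leq\delta_1$. \hfill$\square$

\end{document}
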